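\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Statistical Privacy When Only the Adversary Knows the Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Statistical privacy protects the entries of a database against an adversary who knows their distribution. For a property query the guarantee depends on the probability $p$ that an entry has the property. The curator usually does not know $p$, since the query is asked in order to learn it. We determine what this ignorance costs.

We first prove an identity between the privacy curves of a mechanism and its utility loss. For known $p$ we obtain a mechanism that is exactly optimal for any database size and any list of $(\ee,\delta)$ requirements. We then construct a single mechanism that is $(\ee,0)$-statistically private for all i.i.d.\ distributions. For $\ee\le\ln 2$ and $\ee\sigma\to\infty$, where $\sigma^2$ is the variance of the count, its loss matches a local minimax lower bound, including the leading constant. Not knowing $p$ multiplies the least possible loss by $\Theta((\ee\sigma)^3)$. The full price is due as soon as $p$ is uncertain by a large constant number of standard errors.
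\end{abstract}

\section{Introduction}

A hospital is asked how many of its $n$ patients have a certain disease. If the disease is common, the natural fluctuation of this number hides each patient from anybody who does not know the other records. If it is rare, the same answer can be revealing. Differential privacy \cite{DMNS} treats both situations alike and distorts the count by about $1/\ee$.

Breutigam and Reischuk \cite{BR} make the distinction precise with \emph{statistical privacy}, where the adversary knows only the distribution of the database. They compute the privacy curves of exact answers, subsampling and additive noise in terms of the probability $p$ of the property, and compare these mechanisms at equal utility loss. For $\delta=0$ they find that Laplace noise gains nothing from the randomness of the data.

To calibrate a mechanism by such formulas one has to insert $p$. But $p$ is what the researcher wants to find out, and the hospital may know it no better. How much utility is lost because the adversary knows the distribution and the curator does not? To answer this we need the best of all mechanisms in both situations.

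Let $\sigma^2=np(1-p)$, and let $a<p<b$ be the probabilities whose odds differ from those of $p$ by the factor $e^\ee$. For known $p$ we solve the problem exactly, for arbitrary requirements on the privacy curve (Theorem~\ref{thm:known}). If $\delta=0$ and $\ee\sigma$ is not small, the optimal mechanism reports $na$ on a lower tail of the count, $nb$ on an upper tail, and the true count otherwise.

Our main result is that for unknown $p$, $\delta=0$ and $\ee\le\ln2$ the optimal mean squared error of the count is asymptotically
\begin{equation}\label{eq:main}
R^\circ(p):=\frac{n\,a(1-a)\;e^{-n\KL{a}{p}}}{e\,\sqrt{1+\ee(1-2a)}}
+\frac{n\,b(1-b)\;e^{-n\KL{b}{p}}}{e\,\sqrt{1+\ee(2b-1)}}\ .
\end{equation}
Here KL is the binary relative entropy, and both exponents are of order $\ee^2\sigma^2$. One mechanism is private for every $p$ and comes within any prescribed factor $1+\zeta$ of $R^\circ(p)$ wherever $\ee\sigma$ is large. For rare properties its loss remains $O(\ee^{-2})$, as for Laplace noise (Theorem~\ref{thm:upper}). No mechanism does asymptotically better throughout an interval of a large constant number of standard errors around $p$ (Theorem~\ref{thm:lower}). The optimum for known $p$ is smaller by a factor of order $(\ee\sigma)^3$ (Theorem~\ref{thm:price}).

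Privacy that comes from the data itself has been studied in \cite{BBG,BGKS,GK}. For counts these papers bound the positive $\delta$ of given mechanisms. The continuations \cite{BR2,BR3} of \cite{BR} treat subsampling and composition. Privacy for a set of distributions is an instance of the Pufferfish framework \cite{KM}, whose Wasserstein mechanism \cite{SWC} adds the usual Laplace noise in our setting. Saeidian et al.\ \cite{SCOS} sharpen the analysis of Laplace noise under a related notion when $p$ is bounded away from $0$ and $1$. For a fixed $p$, an exponentially small loss already follows from the bound on $\delta$ in \cite{BR} and the standard device of occasionally giving a uniformly random answer (compare \cite{BV}). We are not aware of earlier work that determines the exact optimum, or the cost of serving all $p$ at once.

Theorem~\ref{thm:known} is a counterpart of the universal optimality of geometric noise in differential privacy \cite{GRS}. Its tools, the convex order of posterior means and the pooling of intervals, come from information design \cite{GeK,KMS}. That theory has been applied to differential privacy \cite{SY}, to inferential privacy with a binary state \cite{WZLFW}, and to general constraints on posterior beliefs \cite{XZ}. The averaging over entries in Lemma~\ref{lem:curve} is familiar from tracing attacks \cite{DSSUV}. Our lower bound is local minimax in the sense of H\'ajek \cite{H}, and its comparison of losses at two nearby parameters is in the spirit of Brown and Low \cite{BL}.

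Section~\ref{sec:model} fixes the model, and Section~\ref{sec:curve} relates privacy curves to utility. The two mechanisms are constructed in Section~\ref{sec:mech}. Section~\ref{sec:versus} proves the lower bound and compares the two optima. We end with some open questions.

\section{Databases, Queries and Privacy}\label{sec:model}

We use the setting in which \cite{BR} analyzes property queries.

\begin{definition}[Property Query and Utility Loss]
A \textbf{database} consists of $n$ independent entries $I_1,\ldots,I_n$ with a common distribution $\mu$ on a set $W$. A \textbf{property query} specifies a set $W_F\subseteq W$ and asks for the number $K$ of \textbf{positive} entries, those in $W_F$. We put $p:=\mu(W_F)$, $\sigma^2:=np(1-p)$ and $B(k):=\Pr[K=k]$.

A \textbf{mechanism} $M$ maps each database to a random real answer $Y$. It is a \textbf{count mechanism} if it uses the database only through $K$. Its \textbf{utility loss} is $R(M,p):=\E(Y-K)^2$.
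\end{definition}

In \cite{BR} the probability $p$ is called $\pi$ and the answer is $K/n$, so the utility loss there equals $R/n^2$. We assume $0<p<1$, since otherwise $K$ is constant and every count mechanism is private.

\begin{definition}[Statistical Privacy \cite{BR}]
$M$ is \textbf{$(\ee,\delta)$-statistically private} for $\mu$ if for all $j$, all $w,w'$ in the support of $\mu$ and all measurable $S$
\[
\Pr[Y\in S\mid I_j=w]\le e^\ee\,\Pr[Y\in S\mid I_j=w']+\delta\ .
\]
For $\delta=0$ we call $M$ \textbf{$\ee$-private}.
\end{definition}

Our constructions are count mechanisms, so their privacy depends on $\mu$ only through $p$. Our lower bounds hold for all mechanisms. When $p$ varies in a lower bound, the distributions of a positive and of a negative entry are kept fixed. The law of $Y$ given $K=k$ then does not depend on $p$.

\section{Privacy Curves and Utility Loss}\label{sec:curve}

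The researcher's best estimate of the count is the posterior mean $T:=\E[K\mid Y]$. For a count mechanism, $T/n$ is also the adversary's posterior probability that a given entry is positive. Thus one random variable governs both utility and privacy. Let
\[
a:=\frac{p}{p+(1-p)e^\ee}\ ,\qquad b:=\frac{pe^\ee}{1-p+pe^\ee}\ ,
\]
\[
\delta_-(\ee):=\frac{p+(1-p)e^\ee}{\sigma^2}\,\E(na-T)_+\ ,\qquad
\delta_+(\ee):=\frac{1-p+pe^\ee}{\sigma^2}\,\E(T-nb)_+\ .
\]

\begin{lemma}\label{lem:curve}
If $M$ is $(\ee,\delta)$-statistically private, then $\delta_-(\ee)\le\delta$ and $\delta_+(\ee)\le\delta$. For count mechanisms the converse holds, and $\delta_-,\delta_+$ are the two privacy curves of \cite{BR}.
\end{lemma}

\begin{proof}
Let $P_+$ be the law of $Y$ given that $I_j$ is positive, averaged over $j$, and define $P_-$ likewise. Since $K$ is the sum of the indicators of these events,
\[
P_+(S)=\frac{\E[T\,\one_S(Y)]}{np}\ ,\qquad P_-(S)=\frac{\E[(n-T)\,\one_S(Y)]}{n(1-p)}\ .
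\]
Hence
\[
P_+(S)-e^\ee P_-(S)=\frac{1-p+pe^\ee}{\sigma^2}\,\E[(T-nb)\,\one_S(Y)]\ ,
\]
and the supremum over $S$ is $\delta_+(\ee)$. The other direction gives $\delta_-(\ee)$. The privacy inequality survives averaging over $w,w'$ and $j$, which proves the first claim. For a count mechanism the law of $Y$ given $I_j=w$ is $P_+$ or $P_-$, which proves the second. \qed
\end{proof}

In particular, an $\ee$-private mechanism has $na\le T\le nb$, or equivalently
\begin{equation}\label{eq:priv}
\E[(K-na)\,\varphi(Y)]\ge0\qquad\text{and}\qquad\E[(nb-K)\,\varphi(Y)]\ge0
\end{equation}
for all bounded measurable $\varphi\ge0$. For count mechanisms this is also sufficient.

Define the weighted area under the privacy curves by
\[
\mathcal A(M):=2\sigma^4\int_0^\infty\left(\frac{\delta_-(\ee)}{(p+(1-p)e^\ee)^3}+\frac{\delta_+(\ee)}{(1-p+pe^\ee)^3}\right)e^\ee\,d\ee\ .
\]

\begin{theorem}\label{thm:area}
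Every mechanism with finite loss satisfies
\[
R(M,p)+\mathcal A(M)=\sigma^2+\E(Y-T)^2\ .
\]
If $\E[Y\mid K]=K$, then $\mathcal A(M)\ge\sigma^4/(\sigma^2+R(M,p))$. Subsampling without replacement attains this bound, while Gaussian and Laplace noise do not.
\end{theorem}

\begin{proof}
As $T$ lies in $[0,n]$ and has mean $np$,
\[
\Var T=2\int_0^{np}\E(t-T)_+\,dt+2\int_{np}^n\E(T-t)_+\,dt\ .
\]
Substituting $t=na$ and $t=nb$ as functions of $\ee$ gives $\Var T=\mathcal A(M)$. The identity follows from $R(M,p)=\E(Y-T)^2+\sigma^2-\Var T$.

If $\E[Y\mid K]=K$, then $\Cov(Y,T)=\Cov(Y,K)=\sigma^2$ and $\Var Y=\sigma^2+R(M,p)$. The Cauchy--Schwarz inequality gives the bound, with equality iff $T$ is a nonconstant affine function of $Y$. Subsampling at rate $\lambda$ has $T=\lambda Y+(1-\lambda)np$. For the two noise mechanisms $Y$ is unbounded and $T$ is bounded. \qed
\end{proof}

So in the comparison at equal utility loss made in \cite{BR}, subsampling has the least area of all unbiased mechanisms. From now on we allow bias.

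\section{Mechanisms}\label{sec:mech}

\subsection{Known Probability}

For a bounded random variable $X$ let $G_X(u)$ be the integral of its quantile function over $[0,u]$. We use the following classical fact \cite[Section~3.A]{SS}. If $\E X=\E X'$, then these statements are equivalent:
\begin{enumerate}
\item[(i)] $\E f(X)\le\E f(X')$ for all convex $f$;
\item[(ii)] $G_X\ge G_{X'}$ on $[0,1]$;
\item[(iii)] $X$ and $X'$ can be coupled so that $\E[X'\mid X]=X$.
\end{enumerate}
With a pair $(\ee,\delta)$ we associate the two lines
\[
L_-(u):=na\,u-\frac{\delta\sigma^2}{p+(1-p)e^\ee}\ ,\qquad
L_+(u):=np-nb\,(1-u)-\frac{\delta\sigma^2}{1-p+pe^\ee}\ .
\]

\begin{theorem}\label{thm:known}
Fix $n$, $p$ and any set $\mathcal P$ of pairs $(\ee,\delta)$ with $\ee,\delta\ge0$. Let $G^*$ be the pointwise supremum of $G_K$ and the lines of all pairs in $\mathcal P$. There is a count mechanism $M^*$, statistically private for all these pairs, whose answer $Y^*$ equals its posterior mean and has $G_{Y^*}=G^*$. Every mechanism $M$ that is statistically private for all these pairs satisfies $\E f(T)\le\E f(Y^*)$ for all convex $f$, and
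\[
R(M,p)\ \ge\ R(M^*,p)=\int_0^1\big(G_K'(u)^2-(G^*)'(u)^2\big)\,du\ .
\]
\end{theorem}

\begin{proof}
For every mechanism,
\begin{align*}
\E(na-T)_+&=\max_u\,\{na\,u-G_T(u)\}\ ,\\
\E(T-nb)_+&=\max_u\,\{np-G_T(u)-nb\,(1-u)\}\ .
\end{align*}
So the conditions of Lemma~\ref{lem:curve} say that $G_T$ lies above both lines. Also $G_T\ge G_K$, by (iii). Hence every admissible mechanism has $G_T\ge G^*$.

The function $G^*$ is a supremum of convex, nondecreasing, $n$-Lipschitz functions, with $G^*(0)=0$ and $G^*(1)=np$. It therefore equals $G_{Y^*}$ for a random variable $Y^*$ in $[0,n]$ with mean $np$. Since $G^*\ge G_K$, there is a coupling with $\E[K\mid Y^*]=Y^*$. Let $M^*$ draw $Y^*$ from its conditional law given $K$. It is private by Lemma~\ref{lem:curve}, and (i) gives the claim on convex functions. Finally, $R(M,p)\ge\E K^2-\E T^2\ge\E K^2-\E(Y^*)^2=R(M^*,p)$. \qed
\end{proof}

If a user's payoff from each action is affine in $K$, then the value of an answer is a convex function of $T$. So $M^*$ is optimal for all such users simultaneously.

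For a single pair $(\ee,0)$ with $\ee>0$ we write $R^*(p)$ for the optimal loss. In this case $L_->G_K$ on an interval $(0,u_-)$, and $L_+>G_K$ on an interval $(u_+,1)$. Given $K=k$, draw a rank $U$ uniformly between $\Pr[K<k]$ and $\Pr[K\le k]$. We call $\{U<u_-\}$ the \emph{lower pool} and $\{U>u_+\}$ the \emph{upper pool}. Each line meets $G_K$ at both ends of its interval, so the mean of $K$ is $na$ on the lower pool and $nb$ on the upper pool.

If the pools are disjoint, $M^*$ can be taken to answer $na$ on the first, $nb$ on the second, and $K$ otherwise. If they overlap, $Y^*$ takes only the values $na$ and $nb$, and $R^*(p)=\sigma^2-n^2(p-a)(b-p)$.

\subsection{Binomial Estimates}

From here on let $0<\ee\le\ln2$ and $\tau:=\ee^2\sigma^2$. The symbol $o(1)$ refers to $\tau\to\infty$, which forces $\sigma\to\infty$, and is uniform in $n,p,\ee$. The constants in $O$, $\Omega$, $\lesssim$ and $\asymp$ may depend on a fixed accuracy parameter $\zeta$, and on nothing else.

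Exchanging positive and negative entries exchanges the two conditions in (\ref{eq:priv}). It also exchanges the two summands in (\ref{eq:main}), which we call $R^\circ_-$ and $R^\circ_+$. We therefore set up notation for the lower side only.

Let $\theta:=\logit p=\ln\frac p{1-p}$ and $\psi(\theta):=\ln(1+e^\theta)$. Then $p=\psi'(\theta)$, $a=\psi'(\theta-\ee)$ and $|\psi'''|\le\psi''$. We regard the following quantities as functions of $\theta$:
\[
v:=a(1-a),\quad g:=1+\ee(1-2a),\quad x:=a+\ee v,\quad \kappa:=\KL ap,\quad \beta:=\frac{e^{-n\kappa}}{\sqrt{2\pi nv}}\ .
\]
Note that $\sigma^2/2\le nv\le2\sigma^2$ and $1-\ee\le g\le1+\ee$. Moreover
\[
x=a\,(1+\ee-\ee a)\ ,\qquad 1-x=(1-a)(1-\ee a)\ ,
\]
\[
\kappa=\psi(\theta)-\psi(\theta-\ee)-\ee a=\int_0^\ee s\,\psi''(\theta-s)\,ds\ ,
\]
so $n\kappa\asymp\tau$. The function $\Phi:=\psi-\kappa$ has $\Phi'=x$, $\Phi''=vg>0$ and $\Phi'''=O(v)$. From $B_\theta(k)=\binom nk e^{\theta k-n\psi(\theta)}$ we get
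\begin{align}
B_\theta(k)&=e^{-n\kappa}\,e^{\ee(k-na)}\,B_{\theta-\ee}(k)\ ,\label{eq:tilt}\\
\widetilde B_\theta(k):=e^{n\kappa}B_\theta(k)&=\binom nk\,e^{\theta k-n\Phi(\theta)}\ .\label{eq:tilde}
\end{align}

For $z\in[0,1]$ let $\alpha(z)\in[0,1]$ be the unique solution of $\alpha+\ee\alpha(1-\alpha)=z$. Then $t(z):=\logit\alpha(z)+\ee$ is the inverse function of $\Phi'$. Define
\begin{align*}
J(z)&:=\ee\,(z-\alpha(z))-\KL z{\alpha(z)}\\
&\phantom{:}=z\,t(z)-\Phi(t(z))-z\ln z-(1-z)\ln(1-z)\ ,
\end{align*}
extended continuously by $J(0)=J(1)=0$.

\begin{lemma}\label{lem:est}
The following estimates hold.
\begin{enumerate}
\item[(a)] $B(k)\le(1+o(1))\,\beta\,e^{\ee(k-na)}$ for all $k$, with equality if $|k-na|=o(\sigma)$.
\item[(b)] $J\ge0$ and $|J'|\le1.02\,\ee^2\le0.71\,\ee$.
\item[(c)] If $|k-nx|\le\sigma^{7/6}$, then
\[
B(k)\,e^{-nJ(k/n)}=\frac{(1+o(1))\,e^{-n\kappa}}{\sqrt{2\pi nx(1-x)}}\,\exp\Big(-\frac{(k-nx)^2}{2nvg}\Big)\ .
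\]
For all other $k$ and large $\tau$ the left side is at most $e^{-n\kappa-\Omega(|k-nx|\,\sigma^{-5/6})}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $B(k)\le e^{-n\KL{k/n}p}$. If $k(n-k)/n\to\infty$, Stirling's formula gives
\[
B(k)=(1+o(1))\,\frac{e^{-n\KL{k/n}p}}{\sqrt{2\pi k(n-k)/n}}\ .
\]
Applied at $\theta-\ee$, this yields $B_{\theta-\ee}(k)=(1+o(1))/\sqrt{2\pi nv}$ for $|k-na|=o(\sigma)$, in particular at the mode. Now (a) follows from (\ref{eq:tilt}).

Since $\Phi'(t(z))=z$,
\[
J'(z)=t(z)-\logit z=\ee-\ln\Big(1+\frac{\ee}{1-\ee\alpha(z)}\Big)\ .
\]
Thus $|J'|\le-\ln(1-\ee)-\ee\le1.02\,\ee^2$ for $\ee\le\ln2$. The function $\Delta(z):=\KL zp+J(z)-\kappa$ has derivative $t(z)-\theta$. It is therefore convex, with minimum $\Delta(x)=0$. Taking $z=p$ gives $J(p)\ge\kappa\ge0$. As $p$ is arbitrary, (b) follows.

For $|nz-nx|\le\sigma^{7/6}$, the quantities $z(1-z)$ and $\Delta''(z)=1/\Phi''(t(z))$ differ from their values at $x$ by a factor $1+O(\sigma^{-5/6})$. Hence $n\Delta(k/n)=(k-nx)^2/(2nvg)+o(1)$ in this range. Outside it, convexity gives $n\Delta(k/n)\gtrsim|k-nx|\,\sigma^{-5/6}$. Together with the two estimates of $B(k)$ this proves (c). \qed
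\end{proof}

\subsection{Unknown Probability}

An exact answer $y<na$ violates (\ref{eq:priv}) unless some counts above $na$ also produce the answer $y$. The mechanism $M^*$ repairs this with counts next to $na$. Such counts are much more likely under a slightly smaller $p$, where altering them is expensive. By (\ref{eq:tilde}), the cost of altering a count $k$, measured relative to $e^{-n\kappa}$, is largest at the parameter with $nx=k$. This suggests producing answers near $na$ from counts near $nx$, because then no other parameter pays more than the one that is protected.

\begin{definition}[Jump Mechanism]\label{def:jump}
Fix $\zeta\in(0,1]$ and $A\ge0$, and put $\eta:=\zeta\ee/100$. For $k=0,\ldots,n$ let $a_k:=\alpha(k/n)$, $v_k:=a_k(1-a_k)$, $u_k:=100+\ee^2nv_k$ and
\begin{align*}
c_k&:=\frac{\sqrt{(1+\ee-\ee a_k)(1-\ee a_k)}}{e\,(1+\ee-2\ee a_k)}\ ,\\
\ell(k)&:=\min\Big\{\frac12\,,\ c_k\,e^{-nJ(k/n)}\Big(\frac{1+\zeta}{u_k}+\frac A{u_k^2}\Big)\Big\}\ .
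\end{align*}
Let $q(\cdot\mid k)$ be the distribution on $\mathbb Z$ with $q(y\mid k)$ proportional to $e^{-\eta|y-na_k|}$. On a database with count $k$ the \textbf{jump mechanism} answers
\begin{itemize}
\item a value $y$ drawn from $q(\cdot\mid k)$, with probability $\ell(k)$,
\item $n-y$ with $y$ drawn from $q(\cdot\mid n-k)$, with probability $\ell(n-k)$,
\item the exact count $k$ otherwise.
\end{itemize}
\end{definition}

The probability $p$ does not occur in this definition.

\begin{theorem}\label{thm:upper}
For every $\zeta\in(0,1]$ there are constants $A$ and $C$ such that for all $n$ and all $0<\ee\le\ln2$ the jump mechanism $M$ is $\ee$-private for every distribution $\mu$. It satisfies $R(M,p)\le C/\ee^2$ for all $p$, and
\[
R(M,p)\le(1+2\zeta)\,R^\circ(p)\qquad\text{whenever }\ \ee\sigma\ge C\ .
\]
\end{theorem}

\begin{proof}
We choose large constants $\Lambda_1,\Lambda_2,\Lambda_3$ and $A$ in this order. No implied constant in the privacy proof depends on $A$. We take $A$ at least so large that
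\begin{equation}\label{eq:ends}
\ell(k)=1/2\qquad\text{whenever }\ \min\{k,n-k\}\le\Lambda_3/\ee^2\ .
\end{equation}
This is possible because $c_k\asymp1$, and for these $k$ both $u_k$ and $nJ(k/n)$ are $O(\Lambda_3)$, the latter by Lemma~\ref{lem:est}(b). Such counts are never reported through the third branch.

\medskip\noindent\emph{The jumps leave slack in the privacy condition.}
Put $V(y\mid k):=\ell(k)\,q(y\mid k)$. When $k$ grows by $1$, the centre $na_k$ grows by at most $1/(1-\ee)<3.3$. So $\ln q(y\mid k)$ changes by at most $0.07\ee$, and the logarithm of the bracket containing $u_k$ by at most $0.05\ee$. Further, $nJ(k/n)$ changes by at most $0.71\ee$, and $\ln c_k$ by $O(\ee/n)$. Hence $\ln V(y\mid k)$ changes by at most $0.9\ee$ once $n$ exceeds an absolute constant. For smaller $n$ the same holds, since $\ell$ is then constant by (\ref{eq:ends}).

Let $f$ be any positive function whose logarithm changes by at most $0.9\ee$ per step, and let $K'$ be binomial with parameters $n-1$ and $p$. Then
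\[
\frac{\E[Kf(K)]}{\E[(n-K)f(K)]}=e^\theta\,\frac{\E f(K'+1)}{\E f(K')}\ge e^{\theta-0.9\ee}\ ,
\]
and therefore
\begin{equation}\label{eq:slack}
\E[(K-na)f(K)]\ge n\big(\psi'(\theta-0.9\ee)-\psi'(\theta-\ee)\big)\,\E f(K)\gtrsim\ee\sigma^2\,\E f(K)\ .
\end{equation}

By symmetry it suffices to verify the first condition of (\ref{eq:priv}) for every $p$ and every single answer $y$. Both kinds of jump contribute a nonnegative amount by (\ref{eq:slack}). The exact answer contributes a negative amount only if $d:=na-y>0$ and $\min\{y,n-y\}>\Lambda_3/\ee^2$. For such $y$ we show
\begin{equation}\label{eq:goal}
d\,B(y)\le\E[(K-na)\,V(y\mid K)]\ .
\end{equation}

\medskip\noindent\emph{A sufficient condition.}
Let $\tau\ge\Lambda_1$ and consider the $\Omega(1/\ee)$ counts with $|k-nx|\le1/\ee$. They satisfy $u_k\asymp\tau$ and, by Lemma~\ref{lem:est}(c), $B(k)e^{-nJ(k/n)}\asymp\beta$. Since $|na_k-na|\le3.3/\ee$, we also have $q(y\mid k)\gtrsim\ee e^{-\eta d}$.

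Suppose that $\ell(k)\ge A'e^{-nJ(k/n)}/\tau$ for these counts. By (\ref{eq:slack}) the right side of (\ref{eq:goal}) is then $\Omega(A'\beta\,\ee^{-1}e^{-\eta d})$. By Lemma~\ref{lem:est}(a) the left side is at most $2\beta d\,e^{-\ee d}$. So there is a constant $C_1$ such that (\ref{eq:goal}) holds if
\begin{equation}\label{eq:crude}
A'\ge C_1\,e^{-\ee d/2}\ .
\end{equation}
We enlarge $\Lambda_1$ so that $\Lambda_1\ge2C_1$.

\medskip\noindent\emph{Case 1: $\tau\ge\Lambda_2$.}
Since $c_k<2$ and $u_k\ge100$, we have for every $A$
\begin{equation}\label{eq:ell}
\ell(k)\ge(1+\zeta)\,c_k\,e^{-nJ(k/n)}/u_k\ .
\end{equation}
Thus we may take $A'\gtrsim1$, and (\ref{eq:crude}) settles all $d\ge H/\ee$ for some constant $H$.

Now let $d<H/\ee$. Counts $k<na$ have $nx-k>\ee nv$, hence $na_k\le na-\ee nv/2$ and $q(y\mid k)=o(\ee)$. By Lemma~\ref{lem:est}(a), $\sum_{k<na}(na-k)B(k)\lesssim\beta/\ee^2$. So the negative terms on the right of (\ref{eq:goal}) add up to $o(\beta/\ee)$.

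Of the positive terms we keep those with $|k-nx|\le\tau^{1/4}/\ee=o(\sigma)$. For them $k-na=(1+o(1))\,\ee nv$ and $u_k=(1+o(1))\,\ee^2nv$, and
\[
c_k=(1+o(1))\,\frac{\sqrt{x(1-x)/v}}{e\,g}\ .
\]
Lemma~\ref{lem:est}(c) and (\ref{eq:ell}) give
\[
(k-na)\,B(k)\,\ell(k)\ge(1+\zeta-o(1))\,\frac{\beta}{e\,\ee\,g}\ .
\]
The centres $na_k$ of these counts are spaced $(1+o(1))/g$ apart and extend $\Omega(\tau^{1/4}/\ee)$ to both sides of $y$. Comparison with an integral yields
\[
\sum_k e^{-\eta|y-na_k|}\ge(1-o(1))\,\frac{2g}\eta-1\ ,
\]
while each normalizing sum of $q$ is at most $2/\eta+1$. Hence $\sum_kq(y\mid k)\ge(1-3\eta-o(1))\,g$, and the right side of (\ref{eq:goal}) is at least
\[
\big((1+\zeta)(1-3\eta)-o(1)\big)\,\frac\beta{e\,\ee}\ \ge\ \Big(1+\frac\zeta2-o(1)\Big)\,\frac\beta{e\,\ee}\ .
\]
The left side is at most $(1+o(1))\,\beta d\,e^{-\ee d}\le(1+o(1))\,\beta/(e\ee)$. So (\ref{eq:goal}) holds if $\Lambda_2$ is large.

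\medskip\noindent\emph{Case 2: $\Lambda_1\le\tau<\Lambda_2$.}
The counts with $|k-nx|\le1/\ee$ have $u_k\lesssim\Lambda_2$. Since $J\ge0$ and $C_1/\tau\le1/2$, a large $A$ allows $A'=C_1$. Then (\ref{eq:crude}) holds for all $d$.

\medskip\noindent\emph{Case 3: $\tau<\Lambda_1$.}
If $p\le1/2$, then $na\le2\Lambda_1/\ee^2$, and for $\Lambda_3\ge2\Lambda_1$ there is no $y$ to check. Let $p>1/2$, and put $\nu:=n(1-p)\le2\Lambda_1/\ee^2$ and $r:=n-y>\Lambda_3/\ee^2$. For large $\Lambda_3$ we have $r-1\ge e^2\nu$, so
\[
d\,B(y)\le r\,\frac{\nu^r}{r!}\le\nu\Big(\frac{e\nu}{r-1}\Big)^{r-1}\le\nu\,e^{1-r}\ .
\]
By Markov's inequality, $n-K\le2\nu$ with probability at least $1/2$. Such counts $k$ have $\ell(k)=1/2$ and $y\le n-7\nu\le na_k\le n$. By (\ref{eq:slack}) and $\sigma^2\ge\nu/2$, the right side of (\ref{eq:goal}) is $\Omega(\ee^2\nu\,e^{-\eta r})$. Since $\eta\le1/2$ and $e^{-r/2}\le2/r\le2\ee^2/\Lambda_3$, inequality (\ref{eq:goal}) holds if $\Lambda_3$ is large. This completes the proof of privacy.

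\medskip\noindent\emph{Utility.}
A jump of the first kind is centred $\ee nv_k$ below $k$, so its mean squared length is at most $(\ee nv_k+O(1/\ee))^2$. These jumps contribute at most
\begin{equation}\label{eq:loss}
\sum_kB(k)\,e^{-nJ(k/n)}\,c_k\,\big((1+\zeta)\,nv_k+O(\ee^{-2})\big)
\end{equation}
to the loss. Since $J\ge0$ and $nv_k\lesssim k(n-k)/n$, this is always $O(\sigma^2+\ee^{-2})$.

For $\tau\to\infty$ we use Lemma~\ref{lem:est}(c). Because $nv_k\lesssim\sigma^2+|k-nx|$, the counts with $|k-nx|>\sigma^{7/6}$ contribute $o(e^{-n\kappa})$. The remaining Gaussian sum shows that (\ref{eq:loss}) equals
\[
(1+\zeta+o(1))\;nv\;\frac{\sqrt{x(1-x)/v}}{e\,g}\;\sqrt{\frac{vg}{x(1-x)}}\;e^{-n\kappa}=(1+\zeta+o(1))\,R^\circ_-(p)\ .
\]
The jumps of the second kind give $R^\circ_+$ in the same way. Finally, $R^\circ\lesssim\sigma^2e^{-\Omega(\tau)}\lesssim\ee^{-2}$, so the loss is $O(\ee^{-2})$ for large $\tau$ as well as for bounded $\tau$. \qed
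\end{proof}

\section{Known versus Unknown Probability}\label{sec:versus}

We now show that the long jumps cannot be replaced by anything cheaper, even if $p$ is known almost as accurately as the database itself could reveal it.

On an interval of values $\theta$ of length $O(1/\sigma)$, the quantities $\sigma$, $v$ and $g$ change by a factor $1+O(1/\sigma)$. We fix $\sigma$ at one point of the interval and write losses as functions of $\theta$. The main step concerns answers that are too small.

\begin{lemma}\label{lem:side}
For every $\zeta\in(0,1/10]$ there is a constant $\Lambda$ such that the following holds for large $\tau$. Let $\mathcal I$ be an interval of length $\Lambda/\sigma$. Suppose that for all $\theta\in\mathcal I$ the mechanism $M$ is $\ee$-private and $R(M,\theta)\le R^\circ_-(\theta)/\zeta$. Then
\[
\frac1{|\mathcal I|}\int_{\mathcal I}\frac{\E_\theta(K-Y)_+^2}{R^\circ_-(\theta)}\,d\theta\ \ge\ 1-5\zeta\ .
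\]
\end{lemma}

\begin{proof}
Choose a constant $\Gamma\ge1$ such that a centred normal distribution of variance $1/(nvg)$ has mass at least $1-\zeta$ in $[-\Gamma/\sigma,\Gamma/\sigma]$. Put $\Lambda:=2\Gamma/\zeta$.

Let $h:=\lceil\zeta/\ee\rceil\le1/\ee$, and for $y\in h\mathbb Z$ let $\varphi_y(z):=(1-|z-y|/h)_+$. Then $\sum_y\varphi_y\equiv1$ and $\sum_{k\in\mathbb Z}\varphi_y(k)=h$. Call $y$ \emph{inner} if the equation $na(\theta)=y+1/\ee$ has a solution $\theta\in\mathcal I$ at distance at least $\Gamma/\sigma$ from both ends. Since $a'=v$, the number of inner $y$ is $(1-\zeta+o(1))\,nv\,|\mathcal I|/h$. Fix an inner $y$ and its parameter $\theta$.

\medskip\noindent\emph{Counts near $y$ are hardly altered.}
Let $N:=\{K\le na+\sigma/4\}$ and $\theta':=\theta-1/\sigma\in\mathcal I$. For $k\le na+\sigma/4$, equation (\ref{eq:tilde}) and $nx-na=\ee nv$ give
\[
\ln\frac{\widetilde B_\theta(k)}{\widetilde B_{\theta'}(k)}=\frac{k-nx}\sigma+O(1)\le-\frac{\ee\sigma}2+O(1)\ .
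\]
The assumed bound on the loss at $\theta'$ thus implies
\[
\E_\theta[(Y-K)^2\,\one_N]\lesssim\sigma^2e^{-n\kappa-\ee\sigma/2}\ .
\]
By (\ref{eq:tilt}), $\Pr_\theta[N]\le e^{-n\kappa+\ee\sigma/4}$. Since $h\beta/\ee\gtrsim\sigma e^{-n\kappa}/\tau$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:near}
\E_\theta[\,|Y-K|\,\one_N]\lesssim\sigma\,e^{-n\kappa-\ee\sigma/8}=o(h\beta/\ee)\ .
\end{equation}

\medskip\noindent\emph{Privacy forces jumps from distant counts.}
The function $f(z):=(na-z)\,\varphi_y(z)$ vanishes for $z\ge na$ and is $(1+2/\zeta)$-Lipschitz. Every integer $k$ with $\varphi_y(k)>0$ has $|\ee(na-k)-1|\le\zeta$. So Lemma~\ref{lem:est}(a) gives
\[
\E_\theta[f(K)\,\one_N]=\E_\theta f(K)\ge(1-\zeta-o(1))\,\frac{h\beta}{e\,\ee}\ .
\]
Furthermore
\[
(na-K)\,\varphi_y(Y)\ge f(Y)-|Y-K|\ge f(K)-(2+2/\zeta)\,|Y-K|\ .
\]
Split the first condition of (\ref{eq:priv}) for $\varphi_y$ according to whether $N$ occurs, and use (\ref{eq:near}). With $\omega_k:=\E[\varphi_y(Y)\mid K=k]$ we obtain
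\begin{equation}\label{eq:far}
\sum_{k>na+\sigma/4}(k-na)\,\widetilde B_\theta(k)\,\omega_k\ \ge\ \frac{(1-\zeta-o(1))\,h}{e\,\ee\,\sqrt{2\pi nv}}\ .
\end{equation}

\medskip\noindent\emph{The cheapest jumps start near $nx$.}
We claim that every $k>na+\sigma/4$ satisfies
\begin{equation}\label{eq:cost}
(k-na)\int_{\mathcal I}\widetilde B_t(k)\,dt\ \ge\ (1-2\zeta-o(1))\;\ee nv\,\sqrt{\frac{2\pi}{nvg}}\;\widetilde B_\theta(k)\ .
\end{equation}
For $|s|\le\Gamma/\sigma$ we have $n\Phi(\theta+s)-n\Phi(\theta)=nxs+nvg\,s^2/2+o(1)$. By (\ref{eq:tilde}), the integral in (\ref{eq:cost}) is therefore at least
\[
(1-o(1))\,\widetilde B_\theta(k)\int_{-\Gamma/\sigma}^{\Gamma/\sigma}\cosh\big(s(k-nx)\big)\,e^{-nvg\,s^2/2}\,ds\ .
\]
If $k-na\ge(1-\zeta)\,\ee nv$, the claim follows from $\cosh\ge1$. Otherwise $nx-k>\zeta\ee nv$, and the range $1/(2\sigma)\le s\le1/\sigma$ alone contributes $e^{\Omega(\ee\sigma)}/\sigma$ to the last integral. As $k-na>\sigma/4$, the left side of (\ref{eq:cost}) is then at least $e^{\Omega(\ee\sigma)}\widetilde B_\theta(k)$. The right side is only $O(\ee\sigma)\widetilde B_\theta(k)$, which proves the claim.

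\medskip\noindent\emph{Summation.}
If $\varphi_y(Y)>0$, then $Y\le na$ and so $K-Y\ge K-na$. Combining (\ref{eq:far}) and (\ref{eq:cost}) gives
\begin{align*}
\int_{\mathcal I}e^{n\kappa(t)}\,\E_t[(K-Y)_+^2\,\varphi_y(Y)]\,dt
&\ge\sum_{k>na+\sigma/4}(k-na)^2\,\omega_k\int_{\mathcal I}\widetilde B_t(k)\,dt\\
&\ge(1-3\zeta-o(1))\,\frac h{e\sqrt g}\ .
\end{align*}
Summing over all inner $y$, we get
\[
\int_{\mathcal I}e^{n\kappa(t)}\,\E_t(K-Y)_+^2\,dt\ \ge\ (1-4\zeta-o(1))\,|\mathcal I|\,\frac{nv}{e\sqrt g}\ .
\]
The lemma follows because $e^{n\kappa(t)}R^\circ_-(t)=(1+o(1))\,nv/(e\sqrt g)$ on $\mathcal I$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\zeta>0$ there is a constant $C$ with the following property. Let $0<\ee\le\ln2$ and $\ee\sqrt{np_0(1-p_0)}\ge C$. If a mechanism $M$ is $\ee$-private for all $p$ with
\[
|p-p_0|\le C\sqrt{p_0(1-p_0)/n}\ ,
\]
then $R(M,p)\ge(1-\zeta)\,R^\circ(p)$ for at least one of these $p$.
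\end{theorem}

\begin{proof}
It suffices to obtain the factor $1-13\zeta$ for $\zeta\le1/10$. Take $\lceil1/\zeta\rceil$ consecutive intervals of length $\Lambda/\sigma$ around $\logit p_0$. For large $C$ they lie in the given range. We may assume $R(M,\theta)\le R^\circ(\theta)$ on all of them, since otherwise we are done.

We first find an interval on which the share $\rho:=R^\circ_-/R^\circ$ is nearly constant. Up to $o(1)$, this share is a fixed monotone function of $\KL bp-\KL ap$ with values in $[0,1]$. The derivative of this difference with respect to $\theta$ is
\[
a+\ee a(1-a)-b+\ee b(1-b)\ ,
\]
a rational function of $e^\theta$ whose numerator has degree at most $4$. So the difference has at most five monotone pieces, and $\rho$ is within $o(1)$ of a function of total variation at most $5$. On one of our intervals, say $\mathcal I$, it therefore varies by at most $6\zeta$.

Let $\rho_-$ and $\rho_+$ be the infima of $\rho$ and $1-\rho$ on $\mathcal I$. Then $\rho_-+\rho_+\ge1-6\zeta$, and on $\mathcal I$
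\[
\frac{R(M,\theta)}{R^\circ(\theta)}\ \ge\ \rho_-\,\frac{\E_\theta(K-Y)_+^2}{R^\circ_-(\theta)}+\rho_+\,\frac{\E_\theta(Y-K)_+^2}{R^\circ_+(\theta)}\ .
\]
If $\rho_-\ge\zeta$, then $R(M,\theta)\le R^\circ_-(\theta)/\zeta$ on $\mathcal I$, and Lemma~\ref{lem:side} applies to the first term. Otherwise we drop that term. The second term is treated symmetrically. The mean of the left side over $\mathcal I$ is thus at least $(1-5\zeta)(1-8\zeta)\ge1-13\zeta$. \qed
\end{proof}

It remains to compare $R^\circ$ with the optimum for known $p$.

\begin{theorem}\label{thm:price}
For $0<\ee\le\ln2$ and sufficiently large $\ee\sigma$,
\[
R^\circ(p)/R^*(p)\asymp(\ee\sigma)^3
\]
with absolute constants. If $\ee\sigma\to\infty$ and $\ee\to0$, the ratio is asymptotic to $\sqrt{2\pi}\,e^{-2}(\ee\sigma)^3$.
\end{theorem}

\begin{proof}
The lower pool of $M^*$ consists of all counts below some $k_-$ and a positive fraction of the count $k_-$. Its mean is $na$, so $k_->na$. By Lemma~\ref{lem:est}(a), $\sum_{k<na}(na-k)B(k)\lesssim\beta/\ee^2$. For fixed $H\ge2$ and large $\tau$, the counts in $(na,na+H/\ee)$ contribute $\Omega(H\beta/\ee^2)$ to $\sum_k(k-na)B(k)$. Hence $k_-=na+O(1/\ee)$.

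Since $np-na\gtrsim\tau/\ee$, the lower pool lies below $np$. By symmetry the two pools are disjoint. By Lemma~\ref{lem:est}(a) again, the lower pool contributes $\Theta(\beta/\ee^3)$ to $R^*$. On the other hand,
\[
R^\circ_-=\frac{\sqrt{2\pi}\,(nv)^{3/2}}{e\sqrt g}\,\beta\asymp\sigma^3\beta\ .
\]
The upper side is symmetric, and the first claim follows.

If also $\ee\to0$, the sums become integrals in $s=\ee(k-na)$, with Lemma~\ref{lem:est}(a) providing a dominating function. The mean of the pool forces $\ee(k_--na)$ to converge to the solution $z=1$ of $\int_{-\infty}^zse^s\,ds=0$. The contribution of the pool is then asymptotic to
\[
\frac\beta{\ee^3}\int_{-\infty}^1s^2e^s\,ds=\frac{e\,\beta}{\ee^3}\ .
\]
As $g\to1$ and $nv/\sigma^2\to1$, the second claim follows. \qed
\end{proof}

The formulas are simplest when $\ee\sigma\to\infty$ and $\ee^3\sigma^2\to0$. Then both exponents in (\ref{eq:main}) equal $-\ee^2\sigma^2/2+o(1)$, and the losses under $\ee$-privacy are asymptotically as follows.
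\[
\begin{array}{l@{\qquad}l}
\text{Laplace noise \cite{BR}} & 2/\ee^2\\[1.5ex]
\text{optimum for unknown }p & \dfrac2e\;\sigma^2\,e^{-\ee^2\sigma^2/2}\\[2ex]
\text{optimum for known }p & \dfrac{2e}{\sqrt{2\pi}}\;\dfrac{\sigma^2}{(\ee\sigma)^3}\;e^{-\ee^2\sigma^2/2}
\end{array}
\]

\section{Conclusion}

A curator can exploit the randomness of an i.i.d.\ database without knowing its distribution and without accepting a positive $\delta$. The exponent of the utility loss is the same as for known $p$, and the remaining price is a factor of order $(\ee\sigma)^3$. The two optimal mechanisms work quite differently. With known $p$, extreme counts are moved by about $1/\ee$. With unknown $p$, the answer for a common property is almost always exact, and occasionally wrong by about $\ee\sigma^2$.

Theorems~\ref{thm:area} and~\ref{thm:known} are exact for every $n$. The constants $A$ and $C$ for unknown $p$ have not been optimized, and we make no claim about the database size at which (\ref{eq:main}) becomes accurate. The guarantee of the jump mechanism concerns one query and an adversary who knows no other entries. We have not determined the optimum for unknown $p$ when $\delta>0$ or $\ee>\ln2$. For $\ee>1$ the function $\Phi$ is no longer convex, so the construction would have to change.

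It would also be interesting to treat histograms. In differential privacy they admit no universally optimal mechanism \cite{BN}. We do not know whether the same is true here, nor how the price of an unknown distribution grows with the number of cells.

\end{document}
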